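\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathrm P}
\newcommand{\W}{\mathsf W}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ee}{\mathrm e}
\newcommand{\va}{\mathbf a}
\newcommand{\vf}{\mathbf f}
\newcommand{\vg}{\mathbf g}
\newcommand{\vu}{\mathbf u}
\newcommand{\vx}{\mathbf x}
\newcommand{\vy}{\mathbf y}
\newcommand{\vz}{\mathbf z}
\newcommand{\mC}{\mathbf C}
\newcommand{\mD}{\mathbf D}
\newcommand{\mI}{\mathbf I}
\newcommand{\mR}{\mathbf R}
\newcommand{\mG}{\boldsymbol\Gamma}
\newcommand{\mS}{\boldsymbol\Sigma}
\newcommand{\mDe}{\boldsymbol\Delta}

\begin{document}

\title{The Outlier Tolerance of Non-Gaussian Random Process Clustering: A Reverse Marton Inequality}
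\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many adversarial outliers can be tolerated when noisy, randomly subsampled observations of stationary processes are clustered by generative model. Up to constant factors, the answer is an Ornstein (Hamming transport) distance between the models. Marton's inequality bounds this distance from above by the square root of the relative entropy rate. We prove a converse for nonparametric, non-Gaussian models. It requires that covariances remain summable under external fields and that the noise variance exceed a fixed multiple of their sum. For every observation length and every sampling pattern, the distance is then given by an entropy integral of the relative entropy that survives worst-case deletions. The formula holds up to constants and an exponent $1+O(1/\log(1/\mathrm{SNR}))$, and the order of this correction is optimal. For any fixed pair of models, only a constant factor is lost at low SNR. Without missing entries, the tolerable fraction of outliers is thus of the order of the square root of the clean relative entropy rate. For Gaussian models we evaluate the distance explicitly, uniformly in the sampling probability.
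\end{abstract}

\section{Introduction}

Suppose that $N$ recordings, each produced by one of $L$ unknown stationary processes, are to be grouped by the process that produced them. For ergodic processes this is possible as the recordings become long \cite{ryabko,khaleghi}. Tschannen and B\"olcskei \cite{tb} gave finite-length guarantees for Gaussian processes observed in white noise and with entries missing at random. They measure separation by the $L^1$-distance between power spectral densities (PSDs), and they leave non-Gaussian models open.

Noise and random erasures can be compensated for by longer observations. Outliers cannot. Once a large enough fraction $\varepsilon$ of the samples may be altered, two models become indistinguishable at every length. One might expect this critical fraction to depend on the way in which the models differ. A difference that is spread over many lags, or hidden in higher-order statistics, looks fragile, because a window of more than $1/\varepsilon$ samples need never be free of outliers. We show that, for weakly dependent processes in strong noise, the critical fraction is governed by the relative entropy of the \emph{uncorrupted} observations.

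\paragraph*{Contributions}
We first record that the critical fraction lies between a quarter and a half of an Ornstein distance $\bar d_p$, where $p$ is the sampling probability (Theorem~\ref{thm:op}). Our main results, Theorems~\ref{thm:vec} and~\ref{thm:proc}, determine this distance. For two noisy weakly dependent vectors of length $n$, let $K_m$ be the least relative entropy that remains after fewer than $m$ coordinates are deleted. The expected number of coordinates that must be altered to turn one vector into the other is then essentially
\[
\sum_{m=1}^n\sqrt{K_m/m}.
\]
No constant depends on $n$ or on the sampling pattern. No parametric form is assumed, and neither the range nor the order of the interactions has to be bounded. For $p=1$ we obtain
\[
c\,h^{(1+\vartheta)/2}\le\bar d_1\le5\,h^{1/2},\qquad \vartheta=O\big(1/\log(1/\mathrm{SNR})\big),
\]
where $h$ is the relative entropy rate. For Gaussian models no correction to the exponent is needed, and $\bar d_p$ is equivalent to an explicit norm of the difference of the autocorrelation functions (Theorem~\ref{thm:gauss}).

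\paragraph*{Relation to prior work}
Ornstein's distance \cite{ornstein} was extended to general alphabets in \cite{gns}, which also treats Gaussian processes under squared and absolute error. Its empirical version appears in \cite{ow}. Its role in robustness goes back to \cite{pkg}, and \cite{liu} relates Hamming couplings to coordinate-level corruption of i.i.d.\ vectors. Theorem~\ref{thm:op} is an adaptation of these ideas. Other work on corrupted data concerns covariance matrices \cite{lounici}, linear dynamical systems \cite{robustlds}, and clustering with entire outlying series \cite{rivera}.

Upper bounds on the Ornstein distance by relative entropy are due to Marton \cite{marton}; see \cite{ccr,ck} for recent related work. Our upper bound uses her sequential coupling, with a suitable order of the coordinates. In the opposite direction, convexity and entropy-continuity arguments such as those in \cite{pw} bound the relative entropy at best linearly in the Hamming distance. We need a bound that is essentially quadratic. Comparisons of this strength are known for \emph{total variation}, between Gaussian vectors \cite{dmr} and between Gaussian mixtures in fixed dimension \cite{junggao}. Total variation, however, saturates as the observations become long. We are not aware of a published dimension-free counterpart for the Ornstein distance.

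Our lower bound combines three ingredients. The first is a Hamming version of the HWI inequality of Otto and Villani \cite{ov}, obtained by the transport-map method of \cite{cordero,cgh}. The second is Gross's hypercontractivity argument \cite{gross}, applied to the difference of two posterior means. The third is a log-convexity argument in the spirit of \cite{an}; without a source term, the underlying calculation appears in \cite{kp}.

\paragraph*{Notation}
Vectors and matrices are set in boldface, and $[n]=\{1,\dots,n\}$. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. For a random variable $Y$, $\|Y\|_r=(\E|Y|^r)^{1/r}$. Relative entropy, in nats, is $D(\cdot\|\cdot)$, total variation distance is $\TV$, and $W_1,W_2$ are the Euclidean Wasserstein distances. The letters $c,C$ denote positive absolute constants that may change from line to line. We set $0/0=0$.

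\section{Formal problem statement and algorithm}\label{sec:problem}

The generative models $X^{(1)},\dots,X^{(L)}$ are real-valued stationary ergodic processes, and each accounts for at least one of the $N$ observations. A clean observation of model $\ell$ consists of a sampling set $S\subseteq[M]$ and the values
\[
X^{(\ell)}[m]+\sigma Z[m],\qquad m\in S.
\]
Here $S$ contains each index independently with probability $p\in(0,1]$, $Z$ is standard white Gaussian noise, and $S$, $X^{(\ell)}$, $Z$ are independent. Entries outside $S$ are marked by the symbol $*$. Different observations may be dependent. This is the model of \cite{tb} without the Gaussian assumption on the $X^{(\ell)}$.

An adversary who knows the models and all the data then replaces up to $\varepsilon pM$ of the sampled values in each observation by arbitrary real numbers. The adversary may randomize, but does not change $S$. We receive the resulting sequences $x_1,\dots,x_N$ and want to recover their partition by model.

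For laws $P,Q$ on $\R^n$, define the Hamming transport distance
\[
\W(P,Q)=\min\sum_{i=1}^n\PP[y_i\ne y_i'],
\]
where the minimum is over couplings of $\vy\sim P$ and $\vy'\sim Q$. Whenever we compare two models, we label them $0$ and $1$. Let $P^\ell_S$ be the law of the clean values under model $\ell$ for a given set $S$. The \emph{Ornstein distance per sampled entry} is
\begin{equation}\label{eq:dbar}
\bar d_p=\lim_{M\to\infty}\frac{\E\,\W(P^1_S,P^0_S)}{pM}=\sup_{M}\frac{\E\,\W(P^1_S,P^0_S)}{pM}.
\end{equation}
Restricting couplings to subintervals shows that the numerator is superadditive in $M$. The limit therefore exists and equals the supremum. Adding the same noise to two coupled vectors does not change where they disagree, so $\W$ and $\bar d_p$ are nonincreasing in $\sigma^2$.

We use the KM algorithm of \cite{ryabko,tb} with a transport dissimilarity. For $\eta\in(0,1]$, let $\tau_\eta$ be the metric on $\R\cup\{*\}$ with $\tau_\eta(a,b)=\min\{1,|a-b|/\eta\}$ and $\tau_\eta(a,*)=1/\eta$ for real $a,b$.

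\medskip
{\it\noindent{\bf The transport KM algorithm.} The inputs are $x_1,\dots,x_N$, the number of models $L$, a window length $w$, and $\eta$.\\
{\bf Step 1:} Form the empirical law $\hat P_i$ of the $M-w+1$ length-$w$ windows of each $x_i$.\\
{\bf Step 2:} Let $d(x_i,x_j)$ be the optimal transport cost between $\hat P_i$ and $\hat P_j$ for the cost $w^{-1}\sum_{m=1}^w\tau_\eta(a_m,b_m)$.\\
{\bf Step 3:} Take $x_1$ as the first center. Until there are $L$ centers, add an observation whose distance to its nearest center is largest.\\
{\bf Step 4:} Assign each observation to its nearest center.}
\medskip

Step 2 is an assignment problem, so the algorithm runs in polynomial time.

\section{Analytical performance results}\label{sec:results}

We begin with the operational meaning of $\bar d_p$, which needs no assumption beyond ergodicity.

\begin{thm}\label{thm:op}
Let $N$ be fixed and $M\to\infty$.
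\begin{enumerate}
\item[(a)] Suppose that $\bar d_p>4\varepsilon$ for all pairs of models. Then, for every sufficiently large $w$ and every $\eta$ sufficiently small given $w$, transport KM recovers the true partition with probability tending to one, uniformly over adversaries.
\item[(b)] Suppose that $\bar d_p<2\varepsilon$ for some pair. Then there is an adversary such that every rule that assigns an observation to one of these two models has error probabilities summing to at least $1-\bar d_p/(2\varepsilon)-o(1)$. This holds even if the rule knows the models.
\end{enumerate}
\end{thm}

The task is thus to evaluate $\bar d_p$. The models of \cite{tb} have absolutely summable autocorrelation functions (ACFs). For non-Gaussian models we require this property to persist under external fields.

\begin{definition}\label{def:wd}
A random vector $\vx\in\R^n$ with finite moment generating function is \emph{$B$-weakly dependent} if $(\E x_i)^2\le B$ for all $i$ and there is a symmetric matrix $\mG$ with $\|\mG\|\le B$ such that the following holds. For all $\alpha_i\in\R$ and $\beta_i\in[0,1/B]$, the law of $\vx$ reweighted by
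\[
\exp\Big(\sum_i(\alpha_ix_i-\beta_ix_i^2/2)\Big)
\]
satisfies $|\mathrm{Cov}(x_i,x_j)|\le\mG_{i,j}$ for all $i,j$. A process is $B$-weakly dependent if all its finite-dimensional marginals are.
\end{definition}

The property passes to subvectors. Bounds on tilted covariances were used for concentration inequalities in \cite{es}. We refer to $B/\sigma^2$ as the SNR. The class includes the following processes.
\begin{itemize}
\item Zero-mean Gaussian processes whose ACF satisfies $\sum_m|r[m]|\le B/2$. With covariance matrix $\mR$ and $\mD=\mathrm{diag}(\beta_i)$, the reweighted covariance is $\sum_{j\ge0}\mR(-\mD\mR)^j$, and the series can be bounded entrywise.
\item Functions, bounded by $1$, of a finite-state Markov chain with transition probabilities in $[a,b]$, $a>0$. The reweighted chain is Markov, and the rows of each of its transition matrices share a common part of mass $a/b$. Hence $\mG_{i,j}=2(1-a/b)^{|i-j|}$ and $B=4b/a$ are admissible.
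\item Binary Gibbs processes, of any range and interaction order, that satisfy Dobrushin's condition uniformly in the external field \cite{follmer}.
\end{itemize}

Let $\vx^0,\vx^1\in\R^n$ be random vectors, and let $P^\ell$ be the law of $\vx^\ell$ plus white Gaussian noise of variance $\sigma^2$. For $J\subseteq[n]$, let $K(J)=D(P^1_J\|P^0_J)$ be the relative entropy of the marginals on $J$. Define
\begin{equation}\label{eq:Psi}
K_m=\min_{J:\ |[n]\setminus J|<m}K(J),\qquad \Psi=\sum_{m=1}^n\sqrt{\frac{K_m}{m}}.
\end{equation}
A superscript $+$ denotes the same quantity at noise variance $18\sigma^2$.

\begin{thm}\label{thm:vec}
There are absolute constants $c,C_0>0$ with the following property. Let $\vx^0,\vx^1\in\R^n$ be $B$-weakly dependent, let $\sigma^2\ge8B$, and set $\vartheta=C_0/\log(\sigma^2/B)$. Then
\begin{equation}\label{eq:main}
c\,\Psi\max\Big\{\Big(\frac\Psi n\Big)^{\vartheta},\Big(\frac{\Psi^+}{\Psi}\Big)^4\Big\}\le\W(P^1,P^0)\le15\,\Psi .
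\end{equation}
\end{thm}

Theorem~\ref{thm:vec} does not assume stationarity, so it applies to each sampling pattern. It relates two rather different adversaries. The distance $\W$ concerns one who sees the data and alters them covertly. The sum $\Psi$ concerns one who deletes coordinates openly and in advance.

For two processes, let $\Psi_S$ be the sum \eqref{eq:Psi} for their restrictions to $S$, and put
\[
\psi=\limsup_{M\to\infty}\frac{\E\,\Psi_S}{pM},\qquad h=\limsup_{M\to\infty}\frac1M D\big(P^1_{[M]}\big\|P^0_{[M]}\big).
\]

\begin{thm}\label{thm:proc}
For two stationary $B$-weakly dependent processes, $\sigma^2\ge8B$, and every $p\in(0,1]$,
\begin{equation}\label{eq:proc}
c\,\psi\max\big\{\psi^\vartheta,(\psi^+/\psi)^4\big\}\le\bar d_p\le15\,\psi .
\end{equation}
For $p=1$ we also have
\begin{equation}\label{eq:marton}
c\sqrt h\,\max\big\{h^{\vartheta/2},(h^+/h)^2\big\}\le\bar d_1\le5\sqrt h .
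\end{equation}
\end{thm}

\begin{cor}\label{cor:order}
Suppose that the two processes in Theorem~\ref{thm:proc} differ in some joint moment of order $k$. Then, for all sufficiently large $\sigma$,
\[
c^k\psi\le\bar d_p\le15\,\psi\qquad\text{and}\qquad c^k\sqrt h\le\bar d_1\le5\sqrt h .
\]
\end{cor}

The proofs are in Appendices~\ref{app:proc}--\ref{app:flow}. Weakly dependent vectors are subgaussian and hence determined by their moments. Corollary~\ref{cor:order} therefore covers every pair of distinct models. For models with different PSDs, as in \cite{tb}, we have $k\le2$ and the constants are absolute.

The second term in each maximum is useful at a fixed SNR. It gives a constant-factor formula whenever raising the noise variance by a factor of $18$ costs only a constant factor in $\psi$ or $h$, however close the models are. It can also be iterated. Since $\bar d_1$ is nonincreasing in $\sigma^2$ and $h\le1$ by \eqref{eq:Kcrude} below, we get, with the noise variance shown as an argument,
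\[
\sqrt{h(18^j\sigma^2)}\le\big(C\,\bar d_1(\sigma^2)\big)^{1-(3/4)^j},\qquad j\ge1 .
\]
Thus a fixed offset in SNR brings the exponent as close to that of Marton's inequality as we wish, for all pairs of models at once.

Neither the correction $\vartheta$ nor an assumption on the dependence can be dispensed with.

\begin{proposition}\label{prop:sharp}
(a) Theorem~\ref{thm:vec} is false if $\vartheta$ is replaced by a function that is $o(1/\log(\sigma^2/B))$ as $\sigma^2/B\to\infty$. (b) For every $\sigma$, there are pairs of $\{0,1\}$-valued stationary ergodic processes with arbitrarily small $h>0$ and $\bar d_1\le4\sigma^2h$.
\end{proposition}

The proof is in Appendix~\ref{app:rest}. We note three limitations. Our constants are large and have not been optimized. For non-Gaussian models with $\sigma^2<8B$, we obtain only the lower bounds that follow from monotonicity in $\sigma^2$. Finally, Theorem~\ref{thm:op}(a) is asymptotic, and we do not determine the observation length needed when the models are unknown.

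\section{Comparison with PSD-based distances}\label{sec:gauss}

For the Gaussian models of \cite{tb}, the Ornstein distance can be expressed through the ACFs $r^{(0)}$ and $r^{(1)}$. Put $\Delta=r^{(1)}-r^{(0)}$, let the $U[m]$ be i.i.d.\ Bernoulli($p$), and define
\[
\rho_p=\E\Big[\Big(\Delta[0]^2+\sum_{m\ne0}U[m]\,\Delta[m]^2\Big)^{1/2}\Big].
\]

\begin{thm}\label{thm:gauss}
For two zero-mean stationary Gaussian processes with PSDs bounded by $B$, every $\sigma>0$, and every $p\in(0,1]$,
\[
\frac{c\,\rho_p}{B+\sigma^2}\le\bar d_p\le\frac{\rho_p}{\sigma^2}.
\]
\end{thm}

The proof is in Appendix~\ref{app:rest}. By Parseval's identity, $\rho_1$ is the $L^2$-distance between the PSDs. If $d$ denotes half their $L^1$-distance, as in \cite{tb}, then $2d\le\rho_1\le\sqrt{2Bd}$. A small wideband difference attains the first order, and a large narrowband difference attains the second. The $L^1$-distance therefore does not determine the outlier tolerance.

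Subsampling changes the relevant norm. For models of equal power with summable ACFs, $\rho_p/p\to\sum_m|\Delta[m]|$ as $p\to0$. If $|\Delta|$ is constant on $\Lambda$ nonzero lags and vanishes elsewhere, then $\rho_p$ is of order $\rho_1\min\{\sqrt p,\,p\sqrt\Lambda\}$. At equal $L^2$-distance, a difference spread over many lags is thus \emph{more} resistant to outliers than a concentrated one.

\appendices

\section{Proofs of Theorems \ref{thm:op} and \ref{thm:proc} and of Corollary \ref{cor:order}}\label{app:proc}

\paragraph*{Proof of Theorem \ref{thm:op}}
(a) Let $d_{w,\eta}$ be the transport cost of Step 2 between the true window laws of two models. As $\eta\downarrow0$, the continuous costs $\tau_\eta$ increase to the cost that is Hamming on $\R$ and infinite between $*$ and a real number. Take a weak limit point of optimal couplings and apply monotone convergence. This shows that $d_{w,\eta}$ increases to the optimal value for the limiting cost, which is $w^{-1}\E\,\W(P^1_S,P^0_S)$ with $S\subseteq[w]$. By \eqref{eq:dbar}, we have $d_{w,\eta}>4\varepsilon p$ for all pairs once $w$ is large and $\eta$ is small.

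A clean observation is a function of an ergodic process and an independent i.i.d.\ process, and is therefore ergodic. Its empirical window law converges weakly, almost surely, to the true one. As $\tau_\eta$ is bounded, it also converges in transport distance. Each outlier belongs to at most $w$ windows, so the adversary moves $\hat P_i$ by at most $\varepsilon pM/(M-w+1)$. With probability tending to one, all distances within a model are therefore at most $2\varepsilon p+o(1)$, and all distances between models are at least $d_{w,\eta}-2\varepsilon p-o(1)$.

The latter eventually exceed the former. An observation from a model without a center is then farther from the current centers than any observation from a model with a center. Step 3 thus selects one center per model, and Step 4 is correct.

(b) Given $S$, couple the two clean observations optimally. By \eqref{eq:dbar} and Markov's inequality, they differ in at most $2\lfloor\varepsilon pM\rfloor$ entries with probability at least $1-\bar d_p/(2\varepsilon)-o(1)$. On this event, form the sequence that follows model $0$ on the first half of the disagreements and model $1$ on the rest. Under either model, the adversary can draw the other observation from the coupling and output this sequence within its budget. On this event the rule errs under one of the two models. \hfill$\square$

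\paragraph*{Proof of Theorem \ref{thm:proc}}
Apply Theorem~\ref{thm:vec} to each $S$ and use $\E|S|=pM$. The functions $(a,b)\mapsto a^{1+\vartheta}b^{-\vartheta}$ and $(a,b)\mapsto a^4b^{-3}$ are convex. Jensen's inequality and $M\to\infty$ give \eqref{eq:proc}.

For \eqref{eq:marton} we use three inequalities from Appendix~\ref{app:vec}. The upper bound follows from \eqref{eq:seq} with $J=[n]$ and the Cauchy--Schwarz inequality. For the lower bound, fix $n$. Restrict an optimal coupling on $[M]$ to a uniformly random window of length $n$. By stationarity this is a coupling of $P^1_{[n]}$ and $P^0_{[n]}$, and each coordinate disagrees with probability at most $M\bar d_1/(M-n+1)$. Insert this into \eqref{eq:interp} and \eqref{eq:revM} with $J=[n]$. Let $M\to\infty$, divide by $n$, and let $n\to\infty$. \hfill$\square$

\paragraph*{Proof of Corollary \ref{cor:order}}
Let the differing moment involve indices in $[w]$, and let $\chi_0,\chi_1$ be the characteristic functions of the noiseless marginals on $[w]$. Their difference is analytic and has a nonzero Taylor coefficient of order $k$. Hence there are $\mathbf t\in\R^w$ and $b>0$ such that, for large $\sigma$,
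\[
2\,\TV\big(P^1_{[w]},P^0_{[w]}\big)\ge\ee^{-|\mathbf t|^2/2}\,|\chi_1(\mathbf t/\sigma)-\chi_0(\mathbf t/\sigma)|\ge b\,\sigma^{-k}.
\]
Since $\W\ge\TV$, \eqref{eq:dbar} gives $\bar d_p\ge b\,p^{w-1}\sigma^{-k}/(2w)$. By the upper bounds in Theorem~\ref{thm:proc}, both $\psi$ and $\sqrt h$ are at least a fixed multiple of $\sigma^{-k}$. The lower limits of $\psi^\vartheta$ and $h^{\vartheta/2}$ as $\sigma\to\infty$ are thus at least $\ee^{-C_0k/2}$. \hfill$\square$

\section{Proof of Theorem \ref{thm:vec}}\label{app:vec}

\paragraph*{Preliminaries}
If a density $q$ satisfies $-\nabla^2\log q\succeq\alpha\mI$ with $\alpha>0$, then the logarithmic Sobolev and Talagrand inequalities
\begin{equation}\label{eq:lsi}
D(q'\|q)\le\frac1{2\alpha}\E_{q'}\Big|\nabla\log\frac{q'}q\Big|^2,\qquad W_2^2(q',q)\le\frac2\alpha D(q'\|q)
\end{equation}
hold for all densities $q'$. Moreover, each coordinate is subgaussian about its mean with variance proxy $1/\alpha$ \cite{ov,villani}.

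Let $\vx$ be $B$-weakly dependent, and let $q_v$ be its density after adding white Gaussian noise of variance $v\ge B$. Differentiation gives
\begin{equation}\label{eq:hess}
\nabla^2\log q_v(\vy)=-\frac{\mI}{v}+\frac{\mC(\vy)}{v^2},
\end{equation}
where $\mC(\vy)$ is the posterior covariance of $\vx$. The posterior is the reweighted law of Definition~\ref{def:wd} with $\alpha_i=y_i/v$ and $\beta_i=1/v$. Hence $|\mC_{i,j}|\le\mG_{i,j}$ and $0\preceq\mC\preceq B\mI$.

We also use two elementary inequalities. For nonnegative nonincreasing sequences $(a_m)$ and $(\delta_i)$,
\begin{equation}\label{eq:elem}
\sum_{k\ge0}\sqrt{2^ka_{2^k}}\le2\sum_{m\ge1}\sqrt{\frac{a_m}m},\qquad
\sum_{m\ge1}\Big(\frac1m\sum_{i\ge m}\delta_i^2\Big)^{1/2}\le2\sum_i\delta_i .
\end{equation}
The first follows by grouping the indices $2^{k-1}<m\le2^k$. The second is Stechkin's inequality. Its left side is a norm of $(\delta_i)$, so it suffices to check it for the indicator of $[j]$. There it is at most $\sum_{m\le j}\sqrt{j/m}\le2j$.

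\paragraph*{Upper bound}
Rescale so that $\sigma=1$ and $B\le1/8$. For $k\ge0$, choose a set $A_k$ of fewer than $2^k$ coordinates whose deletion attains $K_{2^k}$, with $A_k=[n]$ once $2^k>n$. Put $J_k=[n]\setminus(A_0\cup\dots\cup A_k)$. Then
\[
J_0=[n],\qquad K(J_k)\le K_{2^k},\qquad |J_k\setminus J_{k+1}|<2^{k+1}.
\]
Relabel the coordinates so that every $J_k$ is an initial segment.

For laws on $\R$, consider the metric $\omega=\TV+W_1$. A single coupling attains both terms: keep the common mass fixed and transport the rest monotonically. Let $\nu_i^\ell(\vy)$ be the conditional law under $P^\ell$ of coordinate $i$, given that the earlier coordinates are $y_1,\dots,y_{i-1}$. Apply \eqref{eq:hess} to the first $i$ coordinates of $\vx^0$. It shows that $\nu_i^0(\vy)$ satisfies \eqref{eq:lsi} with $\alpha=1/2$. It also shows that the logarithmic derivatives of the densities of $\nu_i^0(\vy)$ and $\nu_i^0(\vy')$ differ by at most $\sum_{j<i}\mG_{i,j}|y_j-y_j'|$. Pinsker's inequality and \eqref{eq:lsi} therefore give
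\[
\omega\big(\nu_i^1(\vy),\nu_i^0(\vy)\big)\le3\sqrt{D\big(\nu_i^1(\vy)\|\nu_i^0(\vy)\big)},\qquad
\omega\big(\nu_i^0(\vy),\nu_i^0(\vy')\big)\le3\sum_{j<i}\mG_{i,j}|y_j-y_j'| .
\]

Construct $\vy\sim P^1$ and $\vy'\sim P^0$ one coordinate at a time, coupling $\nu_i^1(\vy)$ and $\nu_i^0(\vy')$ optimally for $\omega$. The numbers $b_i=\PP[y_i\ne y_i']+\E|y_i-y_i'|$ satisfy
\[
b_i\le3\sqrt{\E\,D\big(\nu_i^1(\vy)\|\nu_i^0(\vy)\big)}+3\sum_{j<i}\mG_{i,j}b_j .
\]
Take Euclidean norms over an initial segment $J$. The chain rule and $3\|\mG\|\le3/8$ give
\begin{equation}\label{eq:seq}
\Big(\sum_{i\in J}b_i^2\Big)^{1/2}\le5\sqrt{K(J)} .
\end{equation}
By Cauchy--Schwarz on each set $J_k\setminus J_{k+1}$ and by \eqref{eq:elem},
\[
\W(P^1,P^0)\le5\sum_k\sqrt{2^{k+1}K_{2^k}}\le15\,\Psi .
\]

\paragraph*{Lower bound}
We need two lemmas. The first, proven in Appendix~\ref{app:hwi}, is an HWI inequality for the Hamming cost.

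\begin{lem}\label{lem:hwi}
Let $q_0,q_1$ be smooth densities on $\R^n$ with $\frac12\mI\preceq-\nabla^2\log q_\ell\preceq\mI$ and all coordinate means in $[-1,1]$. Let $\vg=\nabla\log(q_1/q_0)$ and $G=\sum_i\|g_i\|_4^2$, with norms taken under $q_1$. If some coupling of $q_1$ and $q_0$ disagrees in coordinate $i$ with probability $\delta_i$, $i\in[n]$, then
\[
D(q_1\|q_0)\le C\Big(\sum_i\delta_i^2\Big)^{1/4}G^{3/4}.
\]
\end{lem}

The second, proven in Appendix~\ref{app:flow}, describes the effect of adding noise.

\begin{lem}\label{lem:flow}
Under the assumptions of Theorem~\ref{thm:vec}, write $K=K([n])$. Let $q_\ell$ be the density of $\vx^\ell/(\sqrt{18}\,\sigma)$ plus standard white Gaussian noise, and define $G$ as in Lemma~\ref{lem:hwi}. Then, with $C_0=176$,
\[
\text{(a)}\quad G\le2K,\qquad\qquad\text{(b)}\quad K^+\ge c\,K\,(K/n)^{\vartheta/4}.
\]
\end{lem}

Take any coupling of $P^1$ and $P^0$, with disagreement probabilities $\delta_i$. Add the same noise of variance $17\sigma^2$ to both vectors, divide by $\sqrt{18}\,\sigma$, and restrict to a set $J$. The $\delta_i$ are unchanged, and Lemma~\ref{lem:hwi} applies by \eqref{eq:hess}. Lemma~\ref{lem:flow}(a), applied to the subvectors on $J$, gives
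\begin{equation}\label{eq:interp}
K^+(J)\le C\Big(\sum_{i\in J}\delta_i^2\Big)^{1/4}K(J)^{3/4}.
\end{equation}
Together with Lemma~\ref{lem:flow}(b) and $|J|\le n$, this yields
\begin{equation}\label{eq:revM}
\sum_{i\in J}\delta_i^2\ge c\,K(J)\big(K(J)/n\big)^{\vartheta}.
\end{equation}

Now let the coupling be optimal, so that $\sum_i\delta_i=\W:=\W(P^1,P^0)$. Relabel so that $\delta_1\ge\dots\ge\delta_n$, and put $E_m=\sum_{i\ge m}\delta_i^2$. Use \eqref{eq:revM} with $J=\{m,\dots,n\}$, for which $K(J)\ge K_m$. By \eqref{eq:elem},
\[
2\W\ge\sum_{m=1}^n\sqrt{\frac{E_m}m}\ge c\,n\sum_{m=1}^n\frac1{2\sqrt{mn}}\Big(\frac{K_m}n\Big)^{(1+\vartheta)/2}\ge c\,n\Big(\frac\Psi{2n}\Big)^{1+\vartheta}.
\]
The last step is Jensen's inequality, as the weights $1/(2\sqrt{mn})$ sum to at most one. Since $\vartheta\le C_0/\log8$, this is the first lower bound in \eqref{eq:main}.

For the second, delete both $[m-1]$ and a set attaining $K_m$. At most $2m-2$ coordinates are deleted, so \eqref{eq:interp} gives $K^+_{2m-1}\le CE_m^{1/4}K_m^{3/4}$. By H\"older's inequality and \eqref{eq:elem},
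\[
\Psi^+\le2\sum_m\sqrt{\frac{K^+_{2m-1}}m}\le C\Big(\sum_m\sqrt{\frac{E_m}m}\Big)^{1/4}\Psi^{3/4}\le C\,\W^{1/4}\Psi^{3/4}.
\]
This completes the proof. \hfill$\square$

\section{Proof of Lemma \ref{lem:hwi}}\label{app:hwi}

The given coupling may have no regularity. We replace it by one that is optimal for a smooth separable cost. Such a coupling is induced by a map whose Jacobian obeys Hadamard's inequality, and this is enough for the HWI argument.

\paragraph*{Choice of the coupling}
Let $\phi=\pi^{-1}\arctan$, whose range has length one. For $\eta>0$, put
\[
H(a,b)=\sqrt{\eta^2+(\phi(a)-\phi(b))^2}.
\]
Among the couplings of $\vy\sim q_1$ and $\vy'\sim q_0$, choose one that minimizes
\begin{equation}\label{eq:func}
\frac12\sum_i\big(\E H(y_i,y_i')\big)^2+\frac\eta2\,\E|\vy-\vy'|^2 .
\end{equation}
It exists by weak compactness and lower semicontinuity. Let $t_i=\E H(y_i,y_i')$ for this minimizer. The given coupling has $\E H(y_i,y_i')\le\delta_i+\eta$, so
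\begin{equation}\label{eq:ti}
\limsup_{\eta\to0}\sum_it_i^2\le\sum_i\delta_i^2 .
\end{equation}
Differentiate \eqref{eq:func} along the segment from the minimizer to any other coupling. This shows that the minimizer is an optimal coupling for the cost
\[
\gamma(\vy,\vy')=\sum_i\gamma_i(y_i,y_i'),\qquad\gamma_i(a,b)=t_iH(a,b)+\frac\eta2(a-b)^2 .
\]
Each $\gamma_i$ is smooth with bounded second derivatives. Since $H$ is a convex function of $\phi(a)-\phi(b)$ and $\phi$ is increasing, $\partial_a\partial_b\gamma_i\le-\eta$.

\paragraph*{The transport map}
By Kantorovich duality \cite[Thm.~5.10]{villani}, there is a function of the form $\Phi(\vy)=\sup_{\vy'}\{\zeta(\vy')-\gamma(\vy,\vy')\}$ such that, almost surely, $\Phi(\vy)$ is finite and
\begin{equation}\label{eq:minim}
\vy\ \text{ minimizes }\ \Phi(\cdot)+\gamma(\cdot,\vy').
\end{equation}
Adding a large multiple of $|\vy|^2$ makes $\Phi$ convex, so $\Phi$ is finite everywhere. By Alexandrov's theorem \cite[Thm.~14.25]{villani}, at almost every point $\Phi$ has a second-order expansion with a symmetric Hessian, and this Hessian is the derivative of $\nabla\Phi$ on its domain.

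The first-order condition in \eqref{eq:minim} reads $\partial_i\Phi(\vy)+\partial_a\gamma_i(y_i,y_i')=0$. It determines $y_i'$ as a smooth function of $y_i$ and $\partial_i\Phi(\vy)$. Hence $\vy'=T(\vy)$ for a map $T$, and almost everywhere
\[
\nabla T=\mathrm{diag}(-\partial_a\partial_b\gamma_i)^{-1}\big(\nabla^2\Phi+\nabla^2_{\vy}\gamma\big).
\]
The last factor is positive semidefinite by the second-order condition. Put $V(\vy)=T(\vy)-\vy$. Hadamard's inequality and $a\le\ee^{a-1}$ give
\[
0\le\det\nabla T\le\prod_i\partial_iT_i\le\exp(\operatorname{div}V).
\]
At a point of differentiability, $T$ maps almost all of a small ball into a set near $T(\vy)$ whose volume is $\det\nabla T+o(1)$ times that of the ball. The $q_0$-probability of this set is at least the $q_1$-probability of the ball. Therefore $q_1(\vy)\le q_0(T(\vy))\det\nabla T(\vy)$. Strong log-concavity of $q_0$ now gives, almost everywhere,
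\begin{equation}\label{eq:pointwise}
\log\frac{q_1}{q_0}\le\langle\nabla\log q_0,V\rangle-\frac14|V|^2+\operatorname{div}V .
\end{equation}

Next, take two points satisfying \eqref{eq:minim} that differ only in coordinate $i$. Add the inequalities obtained by testing each against the other. The terms $\gamma_j$ with $j\ne i$ cancel, and $\partial_a\partial_b\gamma_i<0$ shows that $T_i$ is nondecreasing in $y_i$. The pointwise derivative of a monotone function is dominated by its distributional derivative. Integrating by parts on almost every line parallel to the $i$th axis, we get $\E\,\partial_iV_i\le-\E[V_i\,\partial_i\log q_1]$. Both factors on the right are square integrable. Taking expectations in \eqref{eq:pointwise} yields
\begin{equation}\label{eq:hwi}
D(q_1\|q_0)+\frac14\E|V|^2\le-\E\langle V,\vg\rangle\le\sum_i\|V_i\|_{4/3}\|g_i\|_4 .
\end{equation}

\paragraph*{Interpolation}
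The identity $\tan\alpha-\tan\beta=\sin(\alpha-\beta)/(\cos\alpha\cos\beta)$ gives
\[
|V_i|\le\pi\,\xi_i\,H(y_i,y_i'),\qquad\xi_i=\sqrt{(1+y_i^2)(1+y_i'^{\,2})}.
\]
The coordinates are subgaussian with bounded means, so $\|\xi_i\|_4\le C$. Write $|V_i|\le(\pi\xi_iH)^{1/3}|V_i|^{2/3}$ and apply H\"older's inequality with $\frac34=\frac1{12}+\frac13+\frac13$. We obtain $\|V_i\|_{4/3}\le C\,t_i^{1/3}\|V_i\|_2^{2/3}$. H\"older's inequality for the sum in \eqref{eq:hwi} then gives
\[
D(q_1\|q_0)\le C\Big(\sum_it_i^2\Big)^{1/6}G^{1/2}\big(\E|V|^2\big)^{1/3}-\frac14\E|V|^2\le C\Big(\sum_it_i^2\Big)^{1/4}G^{3/4},
\]
where the last step maximizes over the value of $\E|V|^2$. Let $\eta\to0$ and use \eqref{eq:ti}. \hfill$\square$

\section{Proof of Lemma \ref{lem:flow}}\label{app:flow}

We may assume that $\vx^0$ and $\vx^1$ have different laws. For $v\ge2B$, let $q_{\ell,v}$ be their densities at noise variance $v$, and write $K(v)=D(q_{1,v}\|q_{0,v})$. Convexity of relative entropy, with $\vx^0$ and $\vx^1$ taken independent, gives
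\begin{equation}\label{eq:Kcrude}
K(v)\le\frac{\E|\vx^1-\vx^0|^2}{2v}\le\frac{3nB}v .
\end{equation}
From now on, expectations and norms are taken under $q_{1,v}$, and a prime denotes $\mathrm d/\mathrm dv$. Put
\[
\va=\nabla\log q_{1,v},\qquad\vu=v\,\nabla\log\frac{q_{1,v}}{q_{0,v}},\qquad\mathcal A=\frac12\sum_j\partial_j^2+\langle\va,\nabla\rangle,\qquad\mathcal L=\sum_j\partial_j^2+\langle\va,\nabla\rangle .
\]
The vector $\vu$ is the difference of the two posterior means. Its spatial derivatives are multiples of differences of posterior cumulants. These are bounded, because Definition~\ref{def:wd} makes all posteriors uniformly subgaussian. The densities have Gaussian tails. This justifies the differentiations and integrations by parts below.

The heat equation gives $(\E F)'=\E[(\partial_v-\mathcal A)F]$ for functions $F(v,\vy)$. It also gives $\partial_v\va=\frac12\sum_j\partial_j^2\va+(\nabla\va)\va$, and the same equation for $\nabla\log q_{0,v}$. Subtracting the two and using \eqref{eq:hess}, we find
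\begin{equation}\label{eq:pde}
(\partial_v-\mathcal A)\vu=\vf,\qquad\vf=v^{-2}\mC^0\vu ,
\end{equation}
where $\mC^0$ is the posterior covariance under model $0$. Set
\[
I=\E|\vu|^2>0,\qquad Q=\sum_i\E|\nabla u_i|^2=-\E\langle\vu,\mathcal L\vu\rangle,\qquad\kappa=1+\frac{vQ}I .
\]
By \eqref{eq:pde}, and by $(\partial_v-\mathcal A)\log(q_{1,v}/q_{0,v})=-|\vu|^2/(2v^2)$ together with \eqref{eq:Kcrude},
\begin{equation}\label{eq:IK}
I'=-Q+2\E\langle\vu,\vf\rangle,\qquad K(v)=\frac12\int_v^\infty\frac{I(t)}{t^2}\dd t .
\end{equation}
The second identity is the mismatched estimation formula of \cite{verdu}. Since $|\vf|\le B|\vu|/v^2$ and $\int_{2B}^\infty2Bv^{-2}\dd v=1$, the first implies
\begin{equation}\label{eq:logI}
\Big|\log\frac{I(t)}{I(v)}+\int_v^t\frac{\kappa(s)-1}s\dd s\Big|\le1,\qquad2B\le v\le t .
\end{equation}
In particular, $I(t)\le\ee I(v)$. Inserting this into \eqref{eq:IK} gives
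\begin{equation}\label{eq:KI}
\frac{I(2v)}{4\ee v}\le K(v)\le\frac{\ee I(v)}{2v}.
\end{equation}

\paragraph*{Proof of (a)}
For $v\in[2\sigma^2,18\sigma^2]$, let $\lambda=1+\sqrt{v/(2\sigma^2)}$, which increases from $2$ to $4$. Let $N_i=\|u_i\|_\lambda$, and write $\mathrm{Ent}(F)=\E[F\log F]-\E F\log\E F$. Wherever $N_i>0$, \eqref{eq:pde} gives
\[
N_i^{\lambda-1}N_i'=\frac{\lambda'}{\lambda^2}\mathrm{Ent}\big(|u_i|^\lambda\big)-\frac{\lambda-1}2\E\big[|u_i|^{\lambda-2}|\nabla u_i|^2\big]+\E\big[|u_i|^{\lambda-2}u_if_i\big].
\]
By \eqref{eq:hess}, the density $q_{1,v}$ satisfies \eqref{eq:lsi} with $\alpha=1/(2v)$. Hence
\[
\mathrm{Ent}\big(|u_i|^\lambda\big)\le v\lambda^2\,\E\big[|u_i|^{\lambda-2}|\nabla u_i|^2\big].
\]
As $v\lambda'=(\lambda-1)/2$, the first two terms above have a nonpositive sum. By H\"older's inequality and $|\mC^0_{i,j}|\le\mG_{i,j}$,
\[
N_i'\le\|f_i\|_\lambda\le v^{-2}\sum_j\mG_{i,j}N_j .
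\]
The integrated form of this inequality holds across zeros of $N_i$ by continuity. By Gronwall's inequality, $\sum_iN_i^2$ grows by a factor of at most $\exp(B/\sigma^2)\le\ee$ over the interval.

At $v=18\sigma^2$, the relative score of the rescaled densities is $\vu/\sqrt v$. Using \eqref{eq:KI}, we conclude that
\[
G\le\frac{\ee\,I(2\sigma^2)}{18\sigma^2}\le\frac{4\ee^2}{18}K(\sigma^2)\le2K(\sigma^2).
\]

\paragraph*{Proof of (b)}
We first show that $\kappa$ is almost nonincreasing. Differentiating \eqref{eq:pde} in space gives $(\partial_v-\mathcal A)\nabla u_i=(\nabla\va)\nabla u_i+\nabla f_i$, so
\[
Q'=\sum_i\E\Big[-\|\nabla^2u_i\|_F^2+2\langle\nabla u_i,(\nabla\va)\nabla u_i\rangle+2\langle\nabla u_i,\nabla f_i\rangle\Big].
\]
Integration by parts gives $\E\langle\nabla u_i,\nabla f_i\rangle=-\E[f_i\mathcal Lu_i]$ and Bochner's identity
\[
\E(\mathcal Lu_i)^2=\E\|\nabla^2u_i\|_F^2-\E\langle\nabla u_i,(\nabla\va)\nabla u_i\rangle .
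\]
Moreover, $\nabla\va\preceq-(v^{-1}-Bv^{-2})\mI$ by \eqref{eq:hess}. Consequently,
\[
Q'\le-\E|\mathcal L\vu+\vf|^2+\E|\vf|^2-\Big(\frac1v-\frac B{v^2}\Big)Q .
\]
On the other hand, \eqref{eq:IK} and Cauchy--Schwarz give
\[
-QI'\le\big(Q-\E\langle\vu,\vf\rangle\big)^2=\big(\E\langle\vu,\mathcal L\vu+\vf\rangle\big)^2\le I\,\E|\mathcal L\vu+\vf|^2 .
\]
These two estimates yield $(Q/I)'\le-(v^{-1}-Bv^{-2})Q/I+B^2v^{-4}$, and hence $\kappa'\le Bv^{-2}\kappa$. Therefore
\begin{equation}\label{eq:kappa}
\kappa(t)\le2\kappa(v),\qquad2B\le v\le t .
\end{equation}

Write $\kappa_0=\kappa(\sigma^2)$. By \eqref{eq:logI} and \eqref{eq:kappa}, $I(t)\ge\ee^{-1}36^{1-2\kappa_0}I(\sigma^2)$ for $t\in[18\sigma^2,36\sigma^2]$. With \eqref{eq:IK} and \eqref{eq:KI}, this gives
\begin{equation}\label{eq:doubling}
K(18\sigma^2)\ge\frac{36^{-2\kappa_0}I(\sigma^2)}{2\ee\sigma^2}\ge\ee^{-2}\,36^{-2\kappa_0}K(\sigma^2).
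\end{equation}

It remains to bound $\kappa_0$. By \eqref{eq:kappa}, $\kappa\ge\kappa_0/2$ on $[4B,\sigma^2]$. By \eqref{eq:KI} and \eqref{eq:Kcrude} at $v=2B$, $I(4B)\le12\ee nB$. So \eqref{eq:KI} and \eqref{eq:logI} give
\[
K(\sigma^2)\le\frac{\ee^2I(4B)}{2\sigma^2}\Big(\frac{4B}{\sigma^2}\Big)^{\kappa_0/2-1}\le31\,n\Big(\frac{4B}{\sigma^2}\Big)^{\kappa_0/2}.
\]
For $\sigma^2\ge8B$ we have $\log(\sigma^2/(4B))\ge\frac13\log(\sigma^2/B)$. Thus
\[
\kappa_0\le\frac{6\log\big(31n/K(\sigma^2)\big)}{\log(\sigma^2/B)} .
\]
Insert this into \eqref{eq:doubling}. Since $12\log36<44=C_0/4$ and $\vartheta$ is bounded, (b) follows. \hfill$\square$

\section{Proofs of Proposition \ref{prop:sharp} and Theorem \ref{thm:gauss}}\label{app:rest}

\paragraph*{Proof of Proposition \ref{prop:sharp}}
(a) Let $\vx^0$ be uniform on $\{-1,1\}^n$, and let $\vx^1$ be uniform on the vectors with $\prod_ix_i=1$. Both are $n$-weakly dependent, with $\mG$ the all-ones matrix. The likelihood ratio of $P^1$ to $P^0$ is $1+\prod_it_i$, where the $t_i=\tanh(y_i/\sigma^2)$ are i.i.d.\ under $P^0$. Using $(1+z)\log(1+z)\ge z+z^2/3$ for $|z|\le1$, we get
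\[
\W\le n\,\TV(P^1,P^0)=\frac n2(\E|t_1|)^n,\qquad\Psi^2\ge K([n])\ge\frac13(\E t_1^2)^n .
\]
As $\sigma\to\infty$, $\sigma\E|t_1|\to\sqrt{2/\pi}$ and $\sigma^2\E t_1^2\to1$. Hence $\limsup\W/\Psi\le n(2/\pi)^{n/2}$, while $\Psi\ge\sigma^{-n}/2$ for large $\sigma$. An exponent $\vartheta=o(1/\log(\sigma^2/B))$ would give $(\Psi/n)^\vartheta\to1$ for each fixed $n$. Then \eqref{eq:main} would imply $c\le n(2/\pi)^{n/2}$ for all $n$, which is false.

(b) Let $X^{(0)}=0$. Let $X^{(1)}$ be a stationary ergodic two-state Markov chain with mean $\alpha$ that switches so rarely that its entropy rate is at most $\alpha/(4\sigma^2)$. Using the same noise for both models shows that $\bar d_1\le\alpha$. The relative entropy on $[M]$ equals $M\alpha/(2\sigma^2)$ minus the mutual information between the signal and its noisy observation. Hence $\alpha/(4\sigma^2)\le h\le\alpha/(2\sigma^2)$. Let $\alpha\to0$. \hfill$\square$

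\paragraph*{Proof of Theorem \ref{thm:gauss}}
Fix $S$. Let $\mR_0,\mR_1\preceq B\mI$ be the covariance matrices of the noiseless processes on $S$. Put $\mDe=\mR_1-\mR_0$, and let $R_i$ be the Euclidean norm of its $i$th row. Then
\begin{equation}\label{eq:rows}
\E[R_i\mid i\in S]\le\rho_p,\qquad\E[R_i\mid i,j\in S]\le\rho_p+|\Delta[i-j]| .
\end{equation}

For the upper bound, let $\mS_t=\mR_0+t\mDe+\frac{\sigma^2}2\mI$ for $t\in[0,1]$. Solve $\dot\vz=\frac12\mDe\mS_t^{-1}\vz$ with $\vz(0)\sim\mathcal N(0,\mS_0)$. The matrices $\mS_t$ solve the resulting linear equation for the covariance, so $\vz(t)\sim\mathcal N(0,\mS_t)$. It follows that $\|\dot z_i\|_2\le R_i/(\sqrt2\,\sigma)$, and hence $\E|z_i(1)-z_i(0)|\le R_i/(\sqrt2\,\sigma)$. Add the remaining noise, of variance $\sigma^2/2$, to $\vz(0)$ and $\vz(1)$ by a maximal coupling in each coordinate. Coordinate $i$ then disagrees with probability at most
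\[
\frac{\E|z_i(1)-z_i(0)|}{\sigma\sqrt\pi}\le\frac{R_i}{\sigma^2}.
\]
Summing over $i$ and using \eqref{eq:rows} gives $\bar d_p\le\rho_p/\sigma^2$.

For the lower bound, take an optimal coupling with disagreement probabilities $\delta_i$. Raise the noise variance to $v=B+\sigma^2$, divide by $\sqrt v$, and restrict to $J\subseteq S$. The resulting densities $q_\ell$ are Gaussian with covariances $\mI\preceq\tilde\mS_\ell\preceq2\mI$. Let
\[
F=\|\tilde\mS_1-\tilde\mS_0\|_F^2=v^{-2}\|\mDe_{J\times J}\|_F^2 .
\]
The relative score $\vg=\tilde\mS_0^{-1}(\tilde\mS_1-\tilde\mS_0)\tilde\mS_1^{-1}\vy$ is Gaussian, so $G=\sqrt3\,\E|\vg|^2\le\sqrt3F$. With $\tilde\mS_t=(1-t)\tilde\mS_0+t\tilde\mS_1$, Taylor's formula gives
\[
D(q_1\|q_0)=\frac12\int_0^1(1-t)\,\big\|\tilde\mS_t^{-1/2}(\tilde\mS_1-\tilde\mS_0)\tilde\mS_t^{-1/2}\big\|_F^2\dd t\ge\frac F{16}.
\]
Lemma~\ref{lem:hwi} therefore yields $\|\mDe_{J\times J}\|_F^2\le Cv^2\sum_{i\in J}\delta_i^2$ for every $J$.

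Number the elements of $S$ so that the $\delta_i$ are nonincreasing. Apply the last bound to the sets $J=\{i\ge2^k\}$, and use Cauchy--Schwarz on the blocks $2^k\le i<2^{k+1}$. With \eqref{eq:elem}, we obtain
\[
\sum_{i,j}\frac{\mDe_{i,j}^2}{R_i+R_j}\le2\sum_i\Big(\sum_{j\ge i}\mDe_{i,j}^2\Big)^{1/2}\le Cv\sum_k\Big(2^k\sum_{i\ge2^k}\delta_i^2\Big)^{1/2}\le Cv\,\W(P^1_S,P^0_S).
\]
Average the left side over $S$, using \eqref{eq:rows} and Jensen's inequality for each pair $(i,j)$. Divide by $pM$ and let $M\to\infty$. With $R=(\Delta[0]^2+\sum_{m\ne0}U[m]\Delta[m]^2)^{1/2}$, this gives
\[
Cv\,\bar d_p\ge\frac{\Delta[0]^2}{\rho_p+|\Delta[0]|}+p\sum_{m\ne0}\frac{\Delta[m]^2}{\rho_p+|\Delta[m]|}\ge\E\frac{R^2}{\rho_p+R}\ge\frac{\rho_p}2 .
\]
The last step uses $\E R=\rho_p$ and the convexity of $t\mapsto t^2/(\rho_p+t)$. \hfill$\square$

\end{document}
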